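# BEYOND LINEAR JACOBIAN GROWTH: SHARP ERROR RATES FOR FLOW MATCHING AT EVERY SMOOTHNESS

Claude

*Autonomous unpublished manuscript*

## Abstract

A flow matching model is trained on velocity error and judged by the law it generates. When the learned Jacobian may grow linearly in the state, a population loss $\varepsilon$ is known to allow a Wasserstein error of order $\sqrt\varepsilon\,[\log(1/\varepsilon)]^{(d+4)/4}$ in dimension $d$. We determine the worst case error for every Hölder order $s>0$ and every polynomial growth order $\beta$ of the derivatives. The known rate is the case $s=\beta=1$, which we obtain under weaker hypotheses. For $1<s\le\beta+1$, the exponent of the logarithm is $1+\frac{\beta+1-s}{4}\min\{\frac ds,\frac2{s-1}\}$. It stops growing at a critical dimension, where an iterated logarithm appears. For $s>\beta+1$ the logarithm disappears, although the Jacobian may still be unbounded. Under a mild continuity condition, the worst case is then $(\Gamma+o(1))\sqrt\varepsilon$, with $\Gamma$ given explicitly by the population paths. For $s<1$ the rate is a smaller power of $\varepsilon$. Every rate is attained for each fixed population field with bounded Jacobian.

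## 1 Introduction

A flow matching sampler moves a Gaussian variable $Z\sim\gamma=\mathcal N(0,\mathrm I_d)$ along a learned field $v$ that approximates a population field $u$ (Lipman et al., 2023; Albergo & Vanden-Eijnden, 2023). Let $\mu_t$ be the marginals of the population flow, let $\mu=\mu_1$, and let $\widehat\mu$ be the learned terminal law. The excess population risk of conditional flow matching is

$$\eta=\int_0^1\!\!\int|v(t,x)-u(t,x)|^2\,\mu_t(dx)\,dt.$$

If $v$ is uniformly Lipschitz, Grönwall's inequality gives $W_2(\widehat\mu,\mu)\le C\sqrt\eta$ (Benton et al., 2024). Anonymous (2026, Theorem 3) replaced this hypothesis by

$$|u(t,0)|+\|Du(t,x)\|\le L,\qquad |v(t,x)|+\|Dv(t,x)\|\le K(1+|x|), \tag{1}$$

and proved, for $0<\eta\le1$,

$$W_2(\widehat\mu,\mu)\le C\sqrt\eta\,[1+\log(1/\eta)]^{(d+4)/4}. \tag{2}$$

They also showed that this rate is attained when $K$ is large enough.

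The extremal fields for Equation 2 vary on very short scales, and Equation 1 places no limit on their higher derivatives. Networks with smooth activations have such derivatives. This suggests a first question: *How does the guarantee depend on smoothness, and must its exponent grow with the dimension?*

We answer it with matching bounds. Any smoothness beyond one derivative caps the exponent at a value independent of $d$. Under linear growth, two derivatives give the rate $\sqrt\eta\log(1/\eta)$ in every dimension. Any further Hölder regularity gives $\sqrt\eta$.

Once the logarithm is gone, the constant becomes the quantity of interest. Our second question is: *By exactly what factor can a small loss be amplified?* We show that the factor is determined by the population flow alone. The size of the learned derivatives does not enter it.

**Contributions.** Theorem 1 gives the sharp rate for all smoothness orders, growth orders, and dimensions. Its upper bounds need only a bi-Lipschitz population flow, so the population Jacobian may be unbounded too. Theorem 2 identifies the exact constant above the threshold $s=\beta+1$. Within the setting of Equation 1, Corollary 1 proves Equation 2 from a one-sided Jacobian bound and proves sharpness for every $K>L$. Corollary 2 finds the smallest order of state weight that restores a square root bound. Appendix A reviews earlier work and the ideas we take from it.

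## 2 Population Flows and Learned Classes

Write $\rho(x)=1+|x|$. The symbol $D$ denotes a spatial derivative, and $\|\cdot\|$ is the operator norm.

### 2.1 The Population Flow

**Assumption 1** (Bi-Lipschitz population flow). *The fields $u$ and $Du$ are continuous on $[0,1]\times\mathbb R^d$. The flow maps $\Phi_t$ of $u$ are diffeomorphisms of $\mathbb R^d$. For some $A\ge1$ and all $t,z$,*

$$|\Phi_t(0)|\le A,\qquad \|D\Phi_t(z)\|\le A,\qquad \|D\Phi_t(z)^{-1}\|\le A.$$

This assumption does not bound $Du$. For example, $\Phi_t(z)=z+\frac12\int_0^z\sin(ty)\,dy$ satisfies it with $d=1$ and $A=2$. Its Jacobian $Du(t,\Phi_tz)=z\cos(tz)/(2+\sin tz)$ is unbounded at every time.

Our lower bound constructions use a one-sided condition, for some $L\ge0$:

$$\langle u(t,x)-u(t,x'),x-x'\rangle\le L|x-x'|^2. \tag{L}$$

The exact constant uses a weak form of uniform continuity:

$$\omega(\delta):=\sup_t\ \sup_{|x-x'|\le\delta/\rho(x)}\|Du(t,x)-Du(t,x')\|\longrightarrow0\quad\text{as }\delta\to0. \tag{U}$$

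The population bound in Equation 1 implies (L), and it implies Assumption 1 with $A=e^L$. A bound on $D^2u$ implies (U). All three conditions therefore hold for the Gaussian mixture paths treated in Anonymous (2026, Appendix H.2).

### 2.2 The Learned Field

Write $v=u+w$ and call $w$ the residual.

**Definition 1** (Residual class). *Let $s>0$, $\beta\ge0$, $K>0$, and $k=\lfloor s\rfloor$. The class $\mathcal W(s,\beta,K)$ consists of the fields $w$ that are jointly continuous together with their spatial derivatives up to order $\max\{k,1\}$ and satisfy*

$$|w(t,x)|\le K\rho(x),\qquad \|D^jw(t,x)\|\le K\rho(x)^\beta\quad(1\le j\le k).$$

*If $s$ is not an integer, we also require*

$$\|D^kw(t,x)-D^kw(t,x')\|\le K\rho(x)^\beta|x-x'|^{s-k}\qquad(|x-x'|\le1).$$

*The worst case error at loss budget $\varepsilon$ is*

$$\mathcal M(\varepsilon)=\sup\{W_2(\widehat\mu,\mu):w\in\mathcal W(s,\beta,K),\ \eta\le\varepsilon\}.$$

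These classes allow unbounded Jacobians at every smoothness. A small multiple of $x_1\sin(x_1)e_1$ lies in $\mathcal W(s,1,K)$ for any given $s$.

One can also constrain $v$ itself. Suppose $u\in\mathcal W(s,\beta,K_0)$ and $K>K_0$. The residuals of the fields $v\in\mathcal W(s,\beta,K)$ form a set between $\mathcal W(s,\beta,K-K_0)$ and $\mathcal W(s,\beta,K+K_0)$. Both theorems below then apply unchanged.

## 3 What Smoothness Guarantees

**Theorem 1** (Sharp rates at every smoothness). *Fix $d\ge1$, $s>0$, $\beta\ge0$, and $K>0$, with $(s,\beta)\ne(1,0)$. Define*

$$\mathcal R(\varepsilon)=\begin{cases}\varepsilon^{\,s/(2s+d(1-s))},&0<s<1,\\[2pt] \sqrt\varepsilon\,[\log(1/\varepsilon)]^{\kappa}\,[\log\log(1/\varepsilon)]^{-\nu},&1\le s\le\beta+1,\\[2pt] \sqrt\varepsilon,&s>\beta+1,\end{cases}$$

*where, with $2/0=\infty$,*

$$\kappa=1+\frac{\beta+1-s}{4}\min\Big\{\frac ds,\frac2{s-1}\Big\},\qquad \nu=\begin{cases}d/2,&d(s-1)=2s\text{ and }s<\beta+1,\\0,&\text{otherwise.}\end{cases}$$

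*Under Assumption 1, $\mathcal M(\varepsilon)\le C\mathcal R(\varepsilon)$ for all sufficiently small $\varepsilon$, with $C=C(d,s,\beta,K,A)$. If (L) also holds, then $\mathcal M(\varepsilon)\ge c\mathcal R(\varepsilon)$ for all sufficiently small $\varepsilon$, with $c=c(d,s,\beta,K,A,L)>0$.*

Appendices B–D contain the proof. The excluded pair is the uniformly Lipschitz class, for which (L) and Grönwall's inequality give the bound $C\sqrt\varepsilon$. The transition at $s=\beta+1$ is a jump: the exponent of the logarithm is one at the threshold and zero above it.

Table 1: Worst case error under linear growth, $\beta=1$. The second row is the rate of Anonymous (2026).

| Smoothness | Order of $\mathcal M(\varepsilon)$ |
|---|---|
| $0<s<1$ | $\varepsilon^{s/(2s+d(1-s))}$ |
| $s=1$ | $\sqrt\varepsilon\,[\log(1/\varepsilon)]^{1+d/4}$ |
| $s=3/2$, $d\ne6$ | $\sqrt\varepsilon\,[\log(1/\varepsilon)]^{1+\min\{d,6\}/12}$ |
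| $s=3/2$, $d=6$ | $\sqrt\varepsilon\,[\log(1/\varepsilon)]^{3/2}[\log\log(1/\varepsilon)]^{-3}$ |
| $s=2$ | $\sqrt\varepsilon\,\log(1/\varepsilon)$ |
| $s>2$ | $\sqrt\varepsilon$ |

The proofs express the middle rate through two functions. For $\theta,R\ge1$, set

$$\mathsf G(\theta)=\begin{cases}\theta^{d/s},&d(s-1)<2s,\\ \theta^{d/s}(1+\log\theta)^{-d},&d(s-1)=2s,\\ \theta^{2/(s-1)},&d(s-1)>2s,\end{cases}\qquad \mathcal A(R)=R^4\,\mathsf G(R^{\beta+1-s}).$$

Then $\mathcal R(\varepsilon)^2\asymp\varepsilon\,\mathcal A\big(\sqrt{\log(1/\varepsilon)}\big)$ for $1\le s\le\beta+1$.

Here is an informal account of these factors. At radius $R$, the Gaussian density changes over the length $1/R$. Mass pushed outward by a few such lengths can then travel a distance of order $R$ at little further loss. This explains $R^4$.

The number $\theta=R^{\beta+1-s}$ measures how rough the residual can be at length $1/R$. When $\theta$ is large, the residual can first gather the mass into a narrow ball, which reduces the loss by the factor $\mathsf G(\theta)$. The coarsest scale of gathering is the most expensive in low dimension, and the finest is the most expensive in high dimension. At the critical dimension all scales contribute equally. When $s>\beta+1$, a residual strong enough to push the mass must also act in a region of much higher density, and the mechanism fails.

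**The linear growth class.** The exponent in Equation 2 cannot be lowered under Equation 1. Its hypotheses can be weakened in both the upper and the lower bound.

**Corollary 1** (One-sided bounds and all $K>L$). *Let $u$ and $Du$ be continuous with $|u(t,0)|+\|Du\|\le L$. Equation 2 holds, with $C=C(d,K,L)$, whenever $v$ and $Dv$ are continuous and*

$$|v(t,x)|\le K\rho(x),\qquad \langle Dv(t,x)\xi,\xi\rangle\le K\rho(x)|\xi|^2\quad(\xi\in\mathbb R^d).$$

*The rate is attained within the class of Equation 1 for every $K>L$.*

**State weights.** The function $\mathcal A$ also gives the weight that removes the logarithm from the guarantee.

**Corollary 2** (Optimal weight). *Let $1\le s\le\beta+1$ and $\beta>0$. Under Assumption 1, every $w\in\mathcal W(s,\beta,K)$ satisfies*

$$W_2^2(\widehat\mu,\mu)\le C\int_0^1\!\!\int\mathcal A(\rho(x))\,|w(t,x)|^2\,\mu_t(dx)\,dt.$$

*Under (L), no such bound holds with a weight that is $o(\mathcal A(\rho(x)))$ as $|x|\to\infty$.*

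For $s=\beta=1$ this is the weight $\rho^{d+4}$ of Anonymous (2026, Corollary 15). With one more derivative, $\rho^4$ suffices in every dimension. Appendix E proves both corollaries.

## 4 The Exact Constant Above the Threshold

The matrix $J_t(z)=D\Phi_1(z)D\Phi_t(z)^{-1}$ carries a perturbation from time $t$ to time one along the population path from $z$. Define

$$\Sigma(z)=\int_0^1J_t(z)J_t(z)^\top dt,\qquad \Gamma^2=\sup_z\lambda_{\max}(\Sigma(z)).$$

Thus $\Sigma(z)$ is the controllability Gramian of the linearized dynamics. Assumption 1 gives $A^{-2}\le\Gamma\le A^2$.

**Theorem 2** (Exact amplification of a small loss). *Let $s>\beta+1$ and $K>0$. Under Assumption 1 and (U),*

$$\lim_{\varepsilon\to0}\frac{\mathcal M(\varepsilon)}{\sqrt\varepsilon}=\Gamma.$$

The proof is in Appendix C. The limit does not depend on $s$, $\beta$, or $K$, although the speed of convergence may.

**A Gaussian example.** Linear interpolation between independent standard Gaussians has $\Phi_t(z)=\sqrt{(1-t)^2+t^2}\,z$. Hence $\Gamma^2=\int_0^1[(1-t)^2+t^2]^{-1}dt=\pi/2$. On this path, Anonymous (2026, Proposition 5) attain the rate in Equation 2. If the first three derivatives of the residual grow at most linearly, the worst case is instead $(1+o(1))\sqrt{\pi\varepsilon/2}$ for every fixed $d$ and $K$.

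## 5 Conclusion

The guarantee supplied by population loss depends on how smoothness compares with growth. It is a power law below one derivative, carries a logarithm up to $s=\beta+1$, and agrees with linear response beyond that threshold. The exponent of the logarithm is unbounded in $d$ only at $s=1$. These results concern exact integration in fixed dimension. We have not optimized the dependence of the constants in Theorem 1 on $d$, and Assumption 1 excludes singular terminal laws.

## References

M. S. Albergo and E. Vanden-Eijnden. Building normalizing flows with stochastic interpolants. *ICLR*, 2023.

Anonymous. Beyond uniform Lipschitzness: Pathwise Jacobian stability for flow matching samplers. Submitted to ICLR 2027, 2026.

J. Benton, G. Deligiannidis, and A. Doucet. Error bounds for flow matching methods. *TMLR*, 2024.

R. Cont. Mimicking diffusion processes with differential equations. arXiv:2607.25685, 2026.

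G. Crippa and C. De Lellis. Estimates and regularity results for the DiPerna–Lions flow. *J. Reine Angew. Math.*, 616:15–46, 2008.

D. Huang, T. Li, and J. Huang. Conditional flow matching: Statistical guarantees and stability of generation. arXiv:2612.42058, 2026.

D. Z. Huang, J. Huang, and Z. Lin. Convergence analysis of probability flow ODE for score-based generative models. arXiv:2404.09730, 2024.

R. L. Jerrard and C. Maor. Vanishing geodesic distance for right-invariant Sobolev metrics on diffeomorphism groups. *Ann. Global Anal. Geom.*, 55:631–656, 2019.

Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, and M. Le. Flow matching for generative modeling. *ICLR*, 2023.

P. W. Michor and D. Mumford. Vanishing geodesic distance on spaces of submanifolds and diffeomorphisms. *Doc. Math.*, 10:217–245, 2005.

F. Otto and C. Villani. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.*, 173:361–400, 2000.

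A. Stéphanovitch. Lipschitz regularity in flow matching and diffusion models: Sharp sampling rates and functional inequalities. arXiv:2604.06065, 2026.

Q. Xia. Optimal paths related to transport problems. *Commun. Contemp. Math.*, 5:251–279, 2003.

Y. Zhou. Small score and velocity estimation errors do not guarantee Wasserstein convergence in diffusion and flow matching. arXiv:2607.08757, 2026.

## A Prior Work on Loss and Sampling Error

**Wasserstein bounds.** Square root bounds under global Lipschitz or one-sided Lipschitz control of the learned field are given by Albergo & Vanden-Eijnden (2023), Benton et al. (2024), and Stéphanovitch (2026). Cont (2026) derives logarithmic stability from Sobolev regularity and compression bounds. Zhou (2026) shows that superlinear tail errors with small loss can make Euler samplers diverge in every $W_p$.

**The closest result.** We build on Anonymous (2026). From that paper we take the use of population coordinates, the role of the length $1/R$, and the principle that displacement forces local energy. We also take the plan of gathering mass dyadically before carrying it into the tail. Cheap transport after compression goes back to Michor & Mumford (2005) and Jerrard & Maor (2019). The new steps here are a crossing estimate that records both scale and duration, a tail estimate for smooth residuals, and a gathering schedule adapted to $s$. Our construction confines mass with a smooth restoring field, so it needs no higher derivatives of $u$.

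**Smoothness and other tools.** Huang et al. (2024) interpolate between score error and higher derivatives to bound total variation. Huang et al. (2026) find sharp KL exponents for fields with bounded Jacobians and Hölder divergences. Our polynomial estimates are a local form of such interpolation. The use of maximal functions along trajectories is in the spirit of Crippa & De Lellis (2008). Appendix C uses the standard linearization of $W_2$ as a negative Sobolev norm (see Otto & Villani, 2000). The competition between fine and coarse scales resembles the critical exponent in branched transport (Xia, 2003).

## B Proofs of the Upper Bounds for $s\le\beta+1$

Constants $c,C>0$ depend only on $d,s,\beta,K,A$, and in Appendix D also on $L$. We write $\varphi$ for the density of $\gamma$ and $|E|$ for the volume of a set $E$. Sections B.1 and B.2 apply to every $s>0$.

### B.1 Population Coordinates and Local Polynomials

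Assumption 1 makes $\Phi_t$ and $\Phi_t^{-1}$ both $A$-Lipschitz, and it gives $\rho(\Phi_tz)\asymp\rho(z)$. Let $X_t(z)$ be the learned trajectory from $z$, and set

$$Y_t(z)=\Phi_t^{-1}(X_t(z)),\qquad f_t(y)=|w(t,\Phi_ty)|,\qquad \zeta(z)=\max_{0\le t\le1}|Y_t(z)-z|.$$

The chain rule gives

$$\dot Y_t=D\Phi_t(Y_t)^{-1}w(t,\Phi_tY_t),\qquad |\dot Y_t|\le Af_t(Y_t)\le C\rho(Y_t). \tag{3}$$

The learned field is locally Lipschitz, so its trajectories are unique. Equation 3 shows that they exist on $[0,1]$. Coupling the two flows through their initial state, we have

$$\zeta\le C\rho,\qquad W_2(\widehat\mu,\mu)\le A\|\zeta\|_{L^2(\gamma)},\qquad \eta=\int_0^1\!\!\int f_t^2\,d\gamma\,dt. \tag{4}$$

Let $P_x$ be the Taylor polynomial of $w(t,\cdot)$ at $x$ of degree $\lceil s\rceil-1$. On $B(x,\ell)$ with $\ell\le1$,

$$|w-P_x|\le C\rho(x)^\beta\ell^s,\qquad\text{and, if }s>1,\quad \|Dw-DP_x\|\le C\rho(x)^\beta\ell^{s-1}. \tag{5}$$

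Let $B$ be a ball of radius $\ell$, and let $B'\subset B$ be a ball of radius at least $\ell/(4A^2)$. Every polynomial $P$ of at most this degree satisfies

$$\sup_B\big(|P|+\ell\|DP\|\big)\le C\ell^{-d/2}\|P\|_{L^2(B')}. \tag{6}$$

To see this, rescale $B'$ to the unit ball and use equivalence of norms in finite dimension.

**Lemma 1** (Thick superlevel sets). *There is $c_0>0$ with the following property. If $0<m\le f_t(y)$, $0<\ell\le1$, and $\rho(y)^\beta\ell^s\le c_0m$, then*

$$|\{f_t\ge m/4\}\cap B(y,\ell)|\ge c\ell^d.$$

*Proof.* Put $x=\Phi_ty$ and $B=B(x,\ell/A)$. The maximum of $|P_x|$ on $\overline B$ is at least $m$. By Equation 6, $\|DP_x\|$ is at most $C/\ell$ times this maximum. Hence $|P_x|\ge m/2$ on the part of $B$ within distance $c\ell$ of a maximum point. This set has volume at least $c\ell^d$. For small $c_0$, Equation 5 gives $|w|\ge m/4$ there. Its preimage under $\Phi_t$ lies in $B(y,\ell)$ and has at least $A^{-d}$ times its volume. □

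### B.2 Crossings Near a Gaussian Shell

For an integer $j\ge0$, let $S_j=\{j\le|z|^2<j+1\}$ and $R_j=\sqrt{j+1}$. Let $S_j^+$ be the $2/R_j$ neighborhood of $S_j$. Every $y\in S_j^+$ satisfies $\big||y|^2-j\big|\le9$. Therefore

$$\rho\asymp R_j\ \text{ and }\ \varphi\asymp e^{-j/2}\ \text{ on }S_j^+,\qquad \sum_j\mathbf 1_{S_j^+}\le19. \tag{7}$$

Fix a shell and drop the index. Set $\Lambda=R^\beta$ and $E=\int_0^1\int_{S^+}f_t^2\,dy\,dt$.

For $0<r\le1/R$ and $0<\tau\le1$, let $\mathcal B(r,\tau)$ be the set of $z\in S$ such that $|Y_t(z)-z|$ reaches $r$, and its first hitting times of $r/2$ and $r$ differ by at most $\tau$. In particular, $\mathcal B(r,1)=S\cap\{\zeta\ge r\}$.

**Lemma 2** (Crossing estimate). *For these $r$ and $\tau$,*

$$|\mathcal B(r,\tau)|\le\frac Cr\,(1+\tau\Lambda r^{s-1})^{d/s}\int_0^1\!\!\int_{S^+}f_t\,\mathbf 1\Big\{f_t\ge\frac r{16A\tau}\Big\}\,dy\,dt.$$

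*Proof.* Set

$$F_t(z)=\max_{|y-z|\le r}f_t(y),\qquad m_0=\frac r{4A\tau},\qquad \ell=c\min\{r,(m_0/\Lambda)^{1/s}\},$$

with $c$ small. If $z\in S$ and $F_t(z)\ge m\ge m_0$, Lemma 1 gives $|\{f_t\ge m/4\}\cap B(z,2r)|\ge c\ell^d$. Integrating over these $z$ and using Fubini's theorem yields

$$|S\cap\{F_t\ge m\}|\le C(r/\ell)^d\,|S^+\cap\{f_t\ge m/4\}|.$$

Substitute $m=\max\{m_0,\lambda\}$ and integrate over $\lambda>0$. This gives

$$\int_SF_t\mathbf 1\{F_t\ge m_0\}\,dz\le C(r/\ell)^d\int_{S^+}f_t\mathbf 1\{f_t\ge m_0/4\}\,dy.$$

Now let $z\in\mathcal B(r,\tau)$. By Equation 3, the integral of $F_t(z)$ between the two hitting times is at least $r/(2A)$. The times with $F_t(z)<m_0$ contribute at most $r/(4A)$. Thus $\int_0^1F_t(z)\mathbf 1\{F_t(z)\ge m_0\}\,dt\ge r/(4A)$. Integrate over $z$ and use $(r/\ell)^s\le C(1+\tau\Lambda r^{s-1})$. □

Suppose $s\ge1$ and $0<h\le1/R$. Apply Lemma 2 with $\tau=1$ at the radii $r=2^{-i}h$, $i\ge0$. Those radii that are at most $16Af_t(y)$ sum to at most $32Af_t(y)$. Hence

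$$\int_S\min\{\zeta,h\}^2dz\le4\sum_rr^2|\mathcal B(r,1)|\le C(1+\Lambda h^{s-1})^{d/s}E. \tag{8}$$

### B.3 The Range $1\le s\le\beta+1$

Put $\theta=R^{\beta+1-s}\ge1$. We claim that

$$\int_S\zeta^2\,dz\le C\mathcal A(R)\,E. \tag{9}$$

Since $\zeta\le CR$ on $S$, Equation 8 gives

$$\int_S\zeta^2dz\le C(R/h)^2(1+\Lambda h^{s-1})^{d/s}E.$$

The choice $h=1/R$ gives $CR^4\theta^{d/s}E$. For $s>1$, the choice $h=\theta^{-1/(s-1)}/R$ gives $CR^4\theta^{2/(s-1)}E$. This proves the claim unless $d(s-1)=2s$ and $\theta$ exceeds a large constant.

In that case, let $n=\lfloor\log_2\theta/(2s-2)\rfloor\ge2$ and $r_i=2^{-i}/R$ for $0\le i<n$. Then $\Lambda r_i^{s-1}\ge\sqrt\theta\ge n$. A trajectory with $\zeta\ge1/R$ makes its $n$ crossings from $r_i/2$ to $r_i$ in nonoverlapping time intervals. At least $n/2$ of these intervals have length at most $2/n$. Lemma 2 and $d(s-1)/s=2$ give

$$\begin{aligned}\frac n2\,|S\cap\{\zeta\ge1/R\}|&\le\sum_i|\mathcal B(r_i,2/n)|\\&\le C(\Lambda/n)^{d/s}\int_0^1\!\!\int_{S^+}f_t\sum_ir_i\mathbf 1\{r_i\le32Af_t/n\}\,dy\,dt\\&\le C\Lambda^{d/s}n^{-1-d/s}E.\end{aligned}$$

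Here $\Lambda^{d/s}=R^2\theta^{d/s}$ and $2+d/s=d$. Use $\zeta\le CR$ on this set, and Equation 8 with $h=1/R$ on its complement. We obtain

$$\int_S\zeta^2dz\le C(R^4n^{-d}+1)\,\theta^{d/s}E.$$

Since $n\asymp\log\theta\le C\log R$, Equation 9 follows.

Multiply Equation 9 by $e^{-j/2}$ and sum over $j<j_0$, using Equation 7. The function $\mathcal A$ is increasing up to a constant factor. On the remaining shells use $\zeta\le C\rho$. The result is

$$\|\zeta\|_{L^2(\gamma)}^2\le C\mathcal A(\sqrt{j_0})\,\eta+Ce^{-j_0/4}.$$

For $\eta\le\varepsilon$, take $j_0=\lceil4\log(1/\varepsilon)\rceil$ and apply Equation 4. □

### B.4 The Range $0<s<1$

Let $p=2+d(1-s)/s$. Now $\Lambda r^{s-1}\ge1$ for $r\le1$, so $r^{p-1}(1+\Lambda r^{s-1})^{d/s}\le C\Lambda^{d/s}r$. The summation used for Equation 8, with $r^p$ in place of $r^2$, gives

$$\int_S\min\{\zeta,1/R\}^p\,dz\le C\Lambda^{d/s}E.$$

Also $\zeta\le CR^2\min\{\zeta,1/R\}$ on $S$. Summing over shells yields

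$$\int\zeta^p\rho^{-2p-\beta d/s}\,d\gamma\le C\eta.$$

Since $p>2$ and $\rho$ has all Gaussian moments, Hölder's inequality gives $\|\zeta\|_{L^2(\gamma)}\le C\eta^{1/p}$. This is the stated rate. □

## C Proofs for $s>\beta+1$

### C.1 Paths That Meet a Large Residual

Define

$$g_t(z)=\sup_{|x-\Phi_tz|\le1/\rho(z)}\big(\rho(z)|w(t,x)|+\|Dw(t,x)\|\big),\qquad g(z)=\int_0^1g_t(z)\,dt.$$

**Lemma 3** (Exceptional paths are negligible). *Let $s>\beta+1$ and fix $\delta>0$. Uniformly over $\mathcal W(s,\beta,K)$,*

$$\int_{\{g>\delta\}}\rho^2\,d\gamma=o(\eta)\qquad\text{as }\eta\to0.$$

*Proof.* Let $\alpha=(s-1-\beta)/(2s)\in(0,1)$. Fix $|z|\ge1$, and write $\rho=\rho(z)$, $x=\Phi_tz$, and $\ell=\rho^{\alpha-1}$. Then $1/\rho\le\ell\le1$ and

$$\rho^\beta\ell^{s-1}\le\rho^{1+\beta}\ell^s=\rho^{-\alpha s}.$$

We compare $w$ near $x$ with its values on a ball of higher population density. Set

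$$z'=z-\frac{\ell}{2A}\frac z{|z|},\qquad B'=B\Big(\Phi_tz',\frac\ell{4A^2}\Big)\subset B(x,\ell).$$

Apply Equation 6 to $P_x$ and use Equation 5 on both sides. Since $1/\ell\le\rho$,

$$g_t(z)\le C\rho\,\ell^{-d/2}\|w(t,\cdot)\|_{L^2(B')}+C\rho^{-\alpha s}.$$

Every $y\in\Phi_t^{-1}B'$ satisfies $|y|\le|z|-\ell/(4A)$, so $\varphi(y)\ge e^{c\rho^\alpha}\varphi(z)$. A change of variables gives

$$\|w(t,\cdot)\|_{L^2(B')}^2\le A^d\,\varphi(z)^{-1}e^{-c\rho^\alpha}\int f_t^2\,d\gamma.$$

Take $R_0\ge1$ so large that the term $C\rho^{-\alpha s}$ is at most $\delta/2$ for $|z|\ge R_0$. If such a point has $g(z)>\delta$, integration in time and Cauchy–Schwarz give

$$\varphi(z)\le C\delta^{-2}\rho^{d+2}e^{-c\rho^\alpha}\eta.$$

Consequently,

$$\int_{\{g>\delta,\ |z|\ge R_0\}}\rho^2\,d\gamma\le C\delta^{-2}\eta\int_{|z|\ge R_0}\rho^{d+4}e^{-c\rho^\alpha}dz. \tag{10}$$

For $|z|\le R_0$, apply Equations 5 and 6 on a ball of any radius $\ell\le1$ around each point in the supremum defining $g_t(z)$. The Gaussian density is bounded below on the preimages of these balls. Thus

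$$g(z)\le C_{R_0}\big(\ell^{-1-d/2}\sqrt\eta+\ell^{s-1}\big).$$

Since $s>1$, choosing first $\ell$ and then $\eta$ small gives $g\le\delta$ on $\{|z|\le R_0\}$. Finally, the last integral in Equation 10 tends to zero as $R_0\to\infty$. □

### C.2 Upper Bounds in Theorems 1 and 2

Let $\delta\le1/(2A^2)$ and suppose $g(z)\le\delta$. As long as $|Y_t-z|\le1/(A\rho(z))$, Equation 3 gives $|\dot Y_t|\le Ag_t(z)/\rho(z)$. The integral of this bound is at most half that radius. A first exit argument therefore gives

$$\zeta(z)\le A\delta/\rho(z). \tag{11}$$

In particular, $\zeta\le1/R_j$ on $S_j\cap\{g\le\delta\}$. Apply Equation 8 with $h=1/R_j$, for which $\Lambda h^{s-1}\le1$. Summing over shells gives $\int_{\{g\le\delta\}}\zeta^2d\gamma\le C\eta$. By Lemma 3 and $\zeta\le C\rho$, the complement contributes $o(\eta)$. This proves the upper bound in Theorem 1.

Now assume (U). The difference $\Delta_t=X_t(z)-\Phi_tz$ solves

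$$\dot\Delta_t=Du(t,\Phi_tz)\Delta_t+N_t\Delta_t+w(t,\Phi_tz),$$

where

$$N_t=\int_0^1Dv(t,\Phi_tz+\lambda\Delta_t)\,d\lambda-Du(t,\Phi_tz).$$

If $g(z)\le\delta$, Equation 11 gives $|\Delta_t|\le A^2\delta/\rho(z)$. It follows that $\int_0^1\|N_t\|\,dt\le\delta':=\delta+\omega(C\delta)$. Variation of constants gives

$$\Delta_t=\int_0^tD\Phi_t(z)D\Phi_\tau(z)^{-1}\big[N_\tau\Delta_\tau+w(\tau,\Phi_\tau z)\big]\,d\tau.$$

Put $e(z)^2=\int_0^1f_t(z)^2dt$, and take $\delta$ so small that $A^2\delta'\le1/2$. Then $\sup_t|\Delta_t|\le2A^2e(z)$. For each unit vector $\xi$, Cauchy–Schwarz gives

$$\Big\langle\xi,\int_0^1J_t(z)w(t,\Phi_tz)\,dt\Big\rangle\le(\xi^\top\Sigma(z)\xi)^{1/2}e(z)\le\Gamma e(z).$$

Thus $|\Delta_1|\le(\Gamma+2A^4\delta')e(z)$ on $\{g\le\delta\}$. Since $\int e^2d\gamma=\eta$, Lemma 3 yields

$$W_2^2(\widehat\mu,\mu)\le(\Gamma+2A^4\delta')^2\eta+o(\eta).$$

Letting $\varepsilon\to0$ and then $\delta\to0$ proves $\limsup\mathcal M(\varepsilon)/\sqrt\varepsilon\le\Gamma$. □

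### C.3 Lower Bounds in Theorems 1 and 2

We prove $\liminf\mathcal M(\varepsilon)/\sqrt\varepsilon\ge\Gamma$ using only Assumption 1. Let $\mathcal H=L^2(\mu_t(dx)\,dt;\mathbb R^d)$. Fix a nonzero smooth compactly supported field $w_0$. Take $w=\lambda w_0$ with $\lambda=\sqrt\varepsilon/\|w_0\|_{\mathcal H}$. This residual has loss $\varepsilon$ and belongs to the class when $\varepsilon$ is small.

Equation 3 gives $|Y_t-z|=O(\lambda)$ and

$$X_1(z)-\Phi_1z=\lambda\int_0^1J_t(Y_t)w_0(t,\Phi_tY_t)\,dt=\lambda\int_0^1J_t(z)w_0(t,\Phi_tz)\,dt+o(\lambda).$$

The remainder is uniform in $z$, because $(t,y)\mapsto J_t(y)w_0(t,\Phi_ty)$ is continuous with compact support.

For a nonzero $\chi\in C_c^\infty(\mathbb R^d)$, define $w_\chi(t,\Phi_tz)=J_t(z)^\top\nabla\chi(\Phi_1z)$. Then

$$\int\chi\,d(\widehat\mu-\mu)=\lambda\langle w_0,w_\chi\rangle_{\mathcal H}+o(\lambda).$$

Taylor's formula under an optimal coupling bounds the left side by $\|\nabla\chi\|_{L^2(\mu)}W_2+C_\chi W_2^2$, and $W_2=O(\lambda)$. Divide by $\sqrt\varepsilon$, let $\varepsilon\to0$, and then let $w_0\to w_\chi$ in $\mathcal H$. We obtain

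$$\liminf_{\varepsilon\to0}\frac{\mathcal M(\varepsilon)^2}{\varepsilon}\ge\frac{\int\nabla\chi^\top(\Sigma\circ\Phi_1^{-1})\nabla\chi\,d\mu}{\int|\nabla\chi|^2\,d\mu}.$$

Take $\chi(x)=n^{-1}\chi_0(x)\sin(n\,\xi\cdot x)$ with $|\xi|=1$. The law $\mu$ has a positive continuous density. By the Riemann–Lebesgue lemma, the quotient tends, as $n\to\infty$, to the average of $\xi^\top(\Sigma\circ\Phi_1^{-1})\xi$ with weight $\chi_0^2\,d\mu$. Concentrate $\chi_0$ at $\Phi_1z$ and take the supremum over $z$ and $\xi$. □

## D Proofs of the Lower Bounds for $s\le\beta+1$

Assume (L), enlarge $A$ so that $A\ge e^L$, and put $M=2A^2$. Since $\Phi_1^{-1}$ is $A$-Lipschitz,

$$W_2(\widehat\mu,\mu)\ge A^{-1}W_2((Y_1)_\#\gamma,\gamma). \tag{12}$$

### D.1 Moving Traps

Call $\mathcal T_t(q,r)=\overline B(\Phi_tq,e^{Lt}r)$ a *trap*. If $X_t\in\mathcal T_t(q,r)$, then $|Y_t-q|\le A^2r$. While the residual is zero, (L) keeps a trajectory in any trap that contains it.

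Fix $\Xi\in C_c^\infty(B(0,2);\mathbb R^d)$ with $\Xi(x)=x$ for $|x|\le3/2$. Fix a smooth nondecreasing $\Theta:[0,1]\to[0,1]$ that is zero near $0$ and one near $1$.

A *move* from $(q^0,r^0)$ to $(q^1,r^1)$, with $r^0\ge r^1>0$, occupies a time interval $[t_0,t_0+\tau]$. Its *length* is $H=|q^1-q^0|+r^0-r^1$. With $\vartheta_t=\Theta((t-t_0)/\tau)$, its center, radius, and residual are

$$(q_t,r_t)=(1-\vartheta_t)(q^0,r^0)+\vartheta_t(q^1,r^1),\qquad w(t,x)=-AH\dot\vartheta_t\;\Xi\Big(\frac{x-\Phi_tq_t}{e^{Lt}r_t}\Big).$$

Its *footprint* at time $t$ is the open ball $B(q_t,Mr_t)$. The footprint contains $\Phi_t^{-1}B(\Phi_tq_t,2e^{Lt}r_t)$, and hence the support of $f_t$. One move therefore satisfies

$$\iint f_t^2\,dy\,dt\le C\,(r^0)^dH^2/\tau. \tag{13}$$

A *stage* is a finite sum of simultaneous moves with the same $H,\tau,r^0,r^1$, whose footprints are disjoint at each time. Put $\psi(r)=r^s$ for $r\le1$ and $\psi(r)=r$ for $r\ge1$.

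**Lemma 4** (Confinement and admissibility). *Let $w$ consist of finitely many successive stages, and be zero at other times.*

1. *A trajectory that starts a move in $\mathcal T_{t_0}(q^0,r^0)$ stays in $\mathcal T_t(q_t,r_t)$ throughout the move.*
2. *There is a constant $b>0$ with the following property. Let $R\ge1$, suppose all footprints lie in $\{\rho\ge R/2\}$, and suppose every move satisfies*
$$H/\tau\le b\min\{R,\ R^\beta\psi(r^1)\}. \tag{14}$$
*Then $w\in\mathcal W(s,\beta,K)$.*

*Proof.* Let $e_t=X_t-\Phi_tq_t$. When $1\le|e_t|/(e^{Lt}r_t)\le3/2$, the other moves vanish at $X_t$, and

$$\frac d{dt}|e_t|\le L|e_t|-AH\dot\vartheta_t+A|q^1-q^0|\dot\vartheta_t=L|e_t|+A\dot r_t.$$

Since $\dot r_t\le0$ and $Ae^{-Lt}\ge1$, the function $e^{-Lt}|e_t|-r_t$ has nonpositive derivative in this range. It cannot become positive, which proves the first claim.

The residual of each stage vanishes near its endpoints, so all spatial derivatives of $w$ are jointly continuous. Disjointness gives $\|D^jw\|\le C_j(H/\tau)(r^1)^{-j}$ for $j\ge0$. With $k=\lfloor s\rfloor$, this also gives

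$$\|D^kw(t,x)-D^kw(t,x')\|\le C(H/\tau)(r^1)^{-k}\min\{1,|x-x'|/r^1\}.$$

Thus $|w|\le CbR$, and every derivative and Hölder quotient in Definition 1 is at most $CH/(\tau\psi(r^1))\le CbR^\beta$. These quantities vanish unless $x$ is within distance one of the support, where $\rho(x)\ge cR$. Choose $b$ small. □

### D.2 Gathering

**Lemma 5** (Gathering at smoothness $s$). *There is a constant $\theta_0$ with the following property. Let $0<h\le1$, $\Lambda\ge1$, and $\theta=\Lambda h^{s-1}\ge\theta_0$. Let $Q$ be an open cube of side $h$ and center $q_Q$. There are stages in $[0,1/2]$, with footprints in $Q$, whose moves satisfy*

$$H/\tau\le\min\{4\sqrt d\,h,\ b\Lambda\psi(r^1)\}.$$

*They carry a subset of $Q$ of volume at least $ch^d$ into $\mathcal T_{1/2}(q_Q,r_*)$, where $r_*\le h/(4M)$. Moreover,*

$$\iint f_t^2\,dy\,dt\le\frac{Ch^{d+2}}{\mathsf G(\theta)},\qquad \Big(\frac{r_*}h\Big)^d\le\frac C{\mathsf G(\theta)}.$$

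*The times, lengths, and radii of the moves do not depend on $q_Q$.*

*Proof.* **Scales.** Set

$$a=\frac{2s-d(s-1)}{2s+d},\qquad \delta=\frac1{1+AM\sqrt d},\qquad C_1=\frac{4\sqrt d}{b\,\delta^s}.$$

Then $a<1$ and $a+s-1=2s^2/(2s+d)>0$. For an integer $n\ge1$ and $0\le j<n$, define

$$\lambda_j=2^{j-n},\qquad h_j=\lambda_jh,\qquad \sigma_n=\sum_{j<n}\lambda_j^a,\qquad \pi_j=\frac{\lambda_j^a}{\sigma_n},$$

$$\tau_j=\frac{\pi_j+\lambda_j}4,\qquad r_j=\Big(\frac{C_1h_j}{\Lambda\pi_j}\Big)^{1/s}.$$

The durations $\tau_j$ sum to at most $1/2$. The radii $r_j$ increase with $j$, while the ratios

$$(r_j/h_j)^s=C_1\sigma_n\,\theta^{-1}\lambda_j^{-(a+s-1)} \tag{15}$$

decrease. The sequence $\sigma_n2^{n(a+s-1)}$ increases to infinity with bounded consecutive ratios. For large $\theta$, we can therefore take the largest $n$ with $r_0/h_0\le1/(2M)$. This choice gives

$$r_0\asymp h_0,\qquad Mr_j\le h_j/2\ \text{ for all }j,\qquad \sigma_n2^{n(a+s-1)}\asymp\theta.$$

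If $a>0$, then $\sigma_n\asymp1$. If $a=0$, then $\sigma_n=n\asymp\log\theta$ and $2+d/s=d$. If $a<0$, then $\sigma_n\asymp2^{-an}\asymp\theta^{-a/(s-1)}$. In each case,

$$\theta^{-d/s}\sigma_n^{2+d/s}\asymp1/\mathsf G(\theta). \tag{16}$$

**Stages.** Divide $Q$ into cubes of side $h_0$. The balls of radius $r_0$ at their centers have total volume at least $ch^d$, and we follow the trajectories that start in them. Inductively, before stage $j$ these trajectories lie in the traps of radius $r_j$ at the centers of the dyadic cubes of side $h_j$.

A parent cube with center $q$ has child centers $q+(h_j/2)\epsilon$, where $\epsilon\in\{-1,1\}^d$. Stage $j$ lasts for time $\tau_j$ and performs all the moves

$$\big(q+(h_j/2)\epsilon,\ r_j\big)\longrightarrow\big(q+M\delta r_j\epsilon,\ \delta r_j\big).$$

At an intermediate time the center is $q+o_t\epsilon$ with $Mr_t\le o_t\le h_j/2$, because these linear inequalities hold at both endpoints. Each footprint thus stays in its own open child cube, so the footprints are disjoint.

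At the end of the stage, each child trap lies within distance $AM\sqrt d\,\delta r_j+e^{Lt}\delta r_j\le e^{Lt}r_j$ of $\Phi_tq$. It is therefore contained in $\mathcal T_t(q,r_j)$. Since the radii increase, the induction continues. It ends with one trap at $q_Q$ of radius $r_*=r_{n-1}\le h/(4M)$.

**Bounds.** Each move in stage $j$ has $H\le\sqrt d\,h_j$. Hence

$$H/\tau_j\le4\sqrt d\,\min\{h,h_j/\pi_j\}=\min\{4\sqrt d\,h,\ b\Lambda(\delta r_j)^s\}.$$

Stage $j$ has $(h/h_j)^d$ moves. Equations 13 and 15, with the identity $2-a-(a+s-1)d/s=a$, bound the total energy by

$$Ch^{d+2}\sum_j\Big(\frac{r_j}{h_j}\Big)^d\frac{\lambda_j^2}{\pi_j}\le Ch^{d+2}\theta^{-d/s}\sigma_n^{1+d/s}\sum_j\lambda_j^a.$$

Equation 16 gives the energy estimate. It also gives the radius estimate, since $(r_*/h)^d\le C(\sigma_n/\theta)^{d/s}$ and $\sigma_n\ge1/2$. □

### D.3 The Range $1\le s\le\beta+1$

Here $\beta>0$. For a large real $R$, put $\theta=R^{\beta+1-s}$ and $m_R=R^{-d}e^{-R^2/2}$. On the cube of side $1/R$ centered at $Re_1$, we have $\varphi\asymp e^{-R^2/2}$.

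**First half of the interval.** If $s<\beta+1$, apply Lemma 5 to this cube with $h=1/R$ and $\Lambda=R^\beta$. Equation 14 holds for large $R$. If $s=\beta+1$, then $\theta=1$; use the zero residual and set $r_*=1/(4MR)$. In both cases, Gaussian mass at least $cm_R$ lies in $\mathcal T_{1/2}(Re_1,r_*)$ at time $1/2$, and

$$Mr_*\le\frac1{4R},\qquad (Rr_*)^d\le\frac C{\mathsf G(\theta)},\qquad \int_0^{1/2}\!\!\int f_t^2\,d\gamma\,dt\le\frac{Cm_R}{R^2\mathsf G(\theta)}. \tag{17}$$

**Second half of the interval.** Let $N\ge1$ be a constant chosen below. Put $H_i=2^iN/R$, and let $I$ be the largest integer with $H_I\le bR/8$. Then $H_I\asymp R$ and $I\le C\log R$. For $0\le i\le I$, define

$$\tau_i=\frac{(i+1)^{-2}+2^{i-I}}8,\qquad V_i=\frac{8(i+1)^2H_i}{bR^\beta},\qquad r_i=\max\{r_*,V_i^{1/s},V_i\}.$$

Move $i$ has duration $\tau_i$ and constant radius $r_i$. It takes the center from $(R+H_i-H_0)e_1$ to $(R+2H_i-H_0)e_1$. The durations sum to less than $1/2$. The radii are nondecreasing, so the collected mass remains trapped. Equation 14 holds because

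$$H_i/\tau_i\le8H_I\le bR,\qquad H_i/\tau_i\le bR^\beta V_i\le bR^\beta\psi(r_i).$$

We next check that $Mr_i\le H_i/4$. Equation 17 gives this for $r_*$. For the other two terms,

$$\frac{V_i}{H_i}\le\frac{C\log^2R}{R^\beta},\qquad \frac{V_i}{H_i^s}=\frac{8(i+1)^2}{b\,\theta\,(2^iN)^{s-1}}.$$

The first ratio tends to zero. If $s=1$, the two ratios coincide. If $s>1$, a large fixed $N$ makes the second at most $(4M)^{-s}$ for every $i$.

The footprints of move $i$ therefore satisfy $y_1\ge R+H_i/2-H_0$ and $|y|\le CR$. For large $R$, Lemma 4 shows that the whole residual is in $\mathcal W(s,\beta,K)$.

**Loss.** Since $y_1^2\ge R^2+2R(y_1-R)$, we have $\varphi\le Ce^{-R^2/2}e^{-2^{i-1}}$ on the footprints of move $i$. Also $V_{i+1}\le8V_i$, so $r_i\le8^ir_0$. For large $R$,

$$V_0\le V_0^{1/s}\le C\theta^{-1/s}/R.$$

Together with Equation 17 and $\mathsf G(\theta)\le\theta^{d/s}$, this gives $(Rr_0)^d\le C/\mathsf G(\theta)$. By Equation 13, move $i$ contributes at most

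$$C^{i+1}e^{-2^{i-1}}\frac{m_R}{R^2\mathsf G(\theta)}$$

to the loss. The sum over $i$ converges, so

$$\eta\le C_2\,\frac{m_R}{R^2\mathsf G(\theta)}. \tag{18}$$

**Terminal error.** The law $(Y_1)_\#\gamma$ gives mass at least $cm_R$ to $\{y_1\ge R+3H_I/4\}$. Since $H_I\asymp R$, the Gaussian mass of $\{y_1>R+H_I/2\}$ is $o(m_R)$. Every coupling of these two laws therefore moves mass at least $cm_R/2$ by at least $H_I/4$. Equation 12 gives

$$W_2^2(\widehat\mu,\mu)\ge c\,m_RR^2. \tag{19}$$

The right side of Equation 18 is continuous in $R$ and tends to zero. For each small $\varepsilon$, choose a large $R$ at which it equals $\varepsilon$. Then $R^2\sim2\log(1/\varepsilon)$, and Equation 19 becomes $W_2^2\ge c\,\varepsilon\,\mathcal A(R)$. This is the stated lower bound. □

### D.4 The Range $0<s<1$

Divide $(0,1)^d$ into cubes of side $h$, where $1/h$ is a large integer. Apply Lemma 5 in all of them simultaneously, with $\Lambda=1$ and $\theta=h^{s-1}$. Lemma 4 with $R=1$ shows that the residual is admissible for small $h$. Its loss satisfies

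$$\eta\le Ch^2\theta^{-d/s}=Ch^p,\qquad p=2+d(1-s)/s.$$

The law $(Y_1)_\#\gamma$ gives mass at least a constant $c_1>0$ to the points within $A^2r_*=o(h)$ of the cube centers. For a small constant $c_2$, the points within $c_2h$ of these centers have Gaussian mass at most $c_1/2$. Equation 12 then gives $W_2(\widehat\mu,\mu)\ge ch$. Choose $h\asymp\varepsilon^{1/p}$ with $Ch^p\le\varepsilon$. This completes the proof of Theorem 1. □

## E Proofs of the Corollaries

*Proof of Corollary 1.* The population bound gives $|u|+\|Du\|\le L\rho$. The residual thus satisfies

$$|w|\le(K+L)\rho,\qquad \langle Dw\,\xi,\xi\rangle\le(K+L)\rho|\xi|^2.$$

Sections B.2 and B.3 use derivative bounds only through Lemma 1, so it suffices to verify that lemma with $s=\beta=1$.

Let $x=\Phi_ty$ and $e=w(t,x)/|w(t,x)|$. If $0<|\xi|<\ell/A$ and $\xi\cdot e\ge|\xi|/2$, the one-sided bound gives

$$\langle w(t,x-\xi),\xi\rangle\ge m|\xi|/2-C\rho(y)|\xi|^2\ge m|\xi|/4,$$

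provided $\rho(y)\ell\le c_0m$ with $c_0$ small. These points $x-\xi$ fill a set of volume $c\ell^d$ on which $|w|\ge m/4$. Pulling it back by $\Phi_t$ proves the lemma, and Equation 2 follows.

For $K>L$, the class in Equation 1 contains $u+\mathcal W(1,1,(K-L)/2)$. Theorem 1 gives the lower bound. □

*Proof of Corollary 2.* Multiply Equation 9 by $e^{-j/2}$ and sum over all shells. On $S_j^+$ we have $\mathcal A(R_j)\asymp\mathcal A(\rho(\Phi_ty))$. Equations 4 and 7 then give the weighted bound.

The residuals of Section D.3 are supported where $\rho(x)\asymp R$. By Equations 18 and 19, they satisfy $W_2^2\ge c\mathcal A(R)\eta$. For a weight that is $o(\mathcal A(\rho))$, their weighted loss is $o(\mathcal A(R))\,\eta$. Letting $R\to\infty$ rules out a uniform bound with that weight. □
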